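# The Cost of Spanning the Pareto Front with Improved Front Steepest Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Improved Front Steepest Descent algorithm of Lapucci and Mansueto explores from every point of its list and then has to refine the points that it creates. We ask how many refinement steps it takes, over an entire run, at points that are not $\varepsilon$-stationary. For $m$ objectives, the known hypervolume argument gives $O(\varepsilon^{-2m})$. We determine the worst-case order up to logarithmic factors. With $n\ge m$ variables, bounded level sets and smoothness of order $r$, the exponent is $2m-1+\min\{1,(n-m)/(r-1)\}$. For $n\le m$ it is $2n-1$. For $\mu$-strongly convex problems with $n\ge m$ and small $\mu\ge0$, the order is $\varepsilon^{2-2m}/\max\{\mu,\varepsilon\}$. The lower bounds hold for the unmodified algorithm, started from one point, with its loops scanned in random order.

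**MSC:** 90C29 · 90C30 · 90C60

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_m(x))^T, \tag{1}$$

with $m\ge2$ smooth objectives. The steepest descent method [7] follows a single point and reaches $\varepsilon$-stationarity in $O(\varepsilon^{-2})$ steps [8]. In the scalar case this order is known to be essentially sharp [2]. Front Steepest Descent (`FSD`) [3] instead updates a list of nondominated points. Lapucci and Mansueto [10] observed that `FSD` can leave large holes in the Pareto front. Their improved version (`IFSD`) starts partial descent searches from every point, after a preliminary common descent step which we call a *refinement*. They proved that these refinements drive every linked sequence to stationarity.

We ask what this freedom to explore costs: *how many refinements does `IFSD` perform at points whose stationarity measure is at least $\varepsilon$?* Call this number $N(\varepsilon)$.

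The closest result is due to Lapucci, Mansueto and Pucci [11]. If a least stationary point is processed first, they bound by $O(\varepsilon^{-2m})$ the number of iterations whose list is not $\varepsilon$-stationary. Their proof measures the hypervolume gained by a refinement, and the same argument bounds $N(\varepsilon)$. The technique and the exponent $2m$ also appear in the derivative-free analyses [4, 12].

We prove that, for problems with bounded level sets and Lipschitz derivatives up to order $r-1$, the worst case of $N(\varepsilon)$ is $\varepsilon^{-p}$ up to logarithmic factors, where

$$p=p(n,m,r)=\begin{cases}2n-1,& n\le m,\\[2pt] 2m-1+\min\Big\{1,\dfrac{n-m}{r-1}\Big\},& n\ge m.\end{cases} \tag{2}$$

Thus the exponent $2m$ is attained exactly when $r\le n-m+1$. The number $n-m+1$ is the smoothness required in Sard's theorem. For $n\ge m$, convexity lowers the exponent to $2m-1$, and $\mu$-strong convexity gives the bound $O(\mu^{-1}\varepsilon^{2-2m})$, which is sharp up to logarithms for small $\mu\ge\varepsilon$. These upper bounds also improve the iteration bound of [11] for `IFSD` on the corresponding classes.

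The smooth upper bound uses Yomdin's quantitative Sard theorem [15, 16]; a definable Sard theorem was used to analyze the scalar gradient method in [9]. Our nonconvex examples adapt Whitney's idea of a function that varies along a winding arc of critical points [14]. The main step of the lower bounds is to show that exploration keeps about $\varepsilon^{2-2\min\{n,m\}}$ nonstationary points in the list, although new points can delete old ones before their turn.

Section 2 recalls the algorithm and defines the problem classes. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 lists what remains open.

## 2 The Improved Front Steepest Descent algorithm

Vector inequalities are componentwise. We say that $x'$ *covers* $x$ if $F(x')\le F(x)$, and that it *dominates* $x$ if also $F(x')\ne F(x)$.

For a nonempty $I\subseteq\{1,\dots,m\}$, the steepest partial descent direction $v^I(x)$ minimizes $\max_{j\in I}\nabla f_j(x)^Td+\frac12\|d\|^2$ over $d$. Equivalently, $-v^I(x)$ is the point of least norm in $\operatorname{conv}\{\nabla f_j(x):j\in I\}$. For the full index set we write $v(x)$. The point $x$ is Pareto stationary when $v(x)=0$, and we always have

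$$s_j(x):=-\nabla f_j(x)^Tv(x)\ge\|v(x)\|^2 .$$

Fix $\alpha_0>0$ and $\delta,\gamma\in(0,1)$, and let $\mathcal A=\{\alpha_0\delta^i:i\ge0\}$. To *insert* a point means to add it to the current list $\hat X$ and delete the points that it dominates.

**Algorithm 1** (`IFSD` [10]). Let $X^0$ be a finite set of mutually nondominated points. At iteration $k=0,1,\dots$, set $\hat X=X^k$ and scan the points $x\in X^k$. If $x$ is still in $\hat X$ at its turn, *process* it as follows.

1. *Refinement.* Take the largest $\alpha\in\mathcal A$ with $F(x+\alpha v(x))\le F(x)-\frac{\gamma\alpha}{2}\|v(x)\|^2\mathbf 1$. Insert $z=x+\alpha v(x)$.
2. *Exploration.* Scan the sets $I$ with $v^I(z)\neq0$. If $z$ is still in $\hat X$, take the largest $\alpha\in\mathcal A$ such that no point of $\hat X$ covers $z+\alpha v^I(z)$, and insert that point.

After the scan, set $X^{k+1}=\hat X$.

The orders of the two scans are not prescribed in [10]. We call a run *shuffled* if every scan uses an independent, uniformly random order. Processing a point causes at most $2^m$ insertions. Our results also hold if the full index set is omitted from step 2, as in [11].

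**Proposition 1** ([10]). *The line searches are well defined, and the list always consists of mutually nondominated points. A point covered by a member of the list is covered by some member at every later moment. In particular, for any $x_0\in X^0$ the list stays in*
$$\mathcal L(x_0)=\bigcup_{j=1}^m\{x:f_j(x)\le f_j(x_0)\}.$$

### 2.1 Counting the refinements

**Definition 1.** $N(\varepsilon)$ is the number of times, in an infinite run of Algorithm 1, that a point $x$ with $\|v(x)\|\ge\varepsilon$ is processed.

This number controls the quantities studied in [10, 11].

- A *linked sequence* consists of points $x_k\in X^k$, each generated while processing the previous one. At most $N(\varepsilon)$ of its terms have $\|v(x_k)\|\ge\varepsilon$.
- If a maximizer of $\|v\|$ over $X^k$ is always processed first, at most $N(\varepsilon)$ iterations have $\max_{x\in X^k}\|v(x)\|\ge\varepsilon$.

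Let $B_M$ denote the closed ball of radius $M$ about the origin.

**Definition 2.** Let $r\ge2$ be an integer and $M\ge1$. A pair $(F,X^0)$ belongs to $\mathcal P_r(M)$ if:

- $\mathcal L(x_0)\subseteq B_M$ for some $x_0\in X^0$;
- each $f_j$ is of class $C^{r-1}$, and its derivatives of orders $0,\dots,r-1$ are bounded by $M$ and $M$-Lipschitz on $B_{M+1}$.

The case $r=2$ is the usual assumption of Lipschitz gradients. Throughout, $0<\varepsilon\le1/3$ and $\Lambda=\log(1/\varepsilon)$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $n,m,r,M,\alpha_0,\delta,\gamma$, but not on $\varepsilon$, the particular problem, or the scanning orders.

## 3 Upper bounds

In this section $(F,X^0)\in\mathcal P_r(M)$ and the orders are arbitrary. The first lemma is a componentwise form of the hypervolume argument of [4, 11].

**Lemma 1.** *Suppose that $x$ is processed, $v(x)\ne0$, and $x'$ is processed later. Then, for some $j$,*
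$$f_j(x')\le f_j(x)-c\,s_j(x)\le f_j(x)-c\|v(x)\|^2 .$$

*Proof.* Write $v=v(x)$. Whenever $x+\alpha v\in B_{M+1}$,

$$f_j(x+\alpha v)\le f_j(x)-\alpha s_j(x)+\tfrac M2\alpha^2\|v\|^2. \tag{3}$$

Since $\|v\|\le M$, every $\alpha\le1/M$ passes the test in step 1. The accepted step therefore satisfies $\alpha\ge\min\{\alpha_0,\delta/M\}$. It also satisfies (3), because $z\in B_M$. Combining (3) with the test gives
$$\alpha s_j(x)\le(1+M\alpha_0/\gamma)\,(f_j(x)-f_j(z))\quad\text{for all }j.$$
When $x'$ is processed, the list contains a point covering $z$, and this point does not dominate $x'$. Hence $f_j(x')\le f_j(z)$ for some $j$. ∎

Let $E(\nu)$ be the set of processed points with $\nu\le\|v(x)\|<2\nu$. By Lemma 1, each is processed once, and their images under $F$ are $c\nu^2$-separated. Consequently,

$$|E(\nu)|\le C\nu^{-2m},\qquad N(\varepsilon)=\sum_{i\ge0:\ 2^i\varepsilon\le M}|E(2^i\varepsilon)|. \tag{4}$$

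To improve on (4), we use the following case of the quantitative Sard theorem.

**Proposition 2** ([15]; [16, Theorem 9.2]). *Let $n\ge m$, $\nu>0$ and $\eta\in(0,1]$. Consider the points of $B_M$ where the $m$-th singular value of the Jacobian of $F$ is at most $\nu$. Their image under $F$ is contained in a union of at most*
$$C\Big(\sum_{i=0}^{m-1}\eta^{-i-(n-i)/r}+\nu\,\eta^{-m-(n-m)/r}\Big)$$
*balls of radius $\eta$.*

**Proposition 3.** *Let $p$ be given by (2). Then $N(\varepsilon)\le C\varepsilon^{-p}$ if $n\ge m$, and $N(\varepsilon)\le C\varepsilon^{-p}\Lambda^m$ if $n<m$.*

*Proof.* By (4), it suffices to bound $|E(\nu)|$ for $\varepsilon\le\nu\le1$.

Suppose first that $n\ge m$. For $x\in E(\nu)$, write $-v(x)=\sum_j\lambda_j\nabla f_j(x)$ with convex weights $\lambda_j$. Since $\|\lambda\|\ge m^{-1/2}$, the $m$-th singular value of the Jacobian is at most $2\sqrt m\,\nu$. Apply Proposition 2 with $\eta=\nu^{r/(r-1)}\ge\nu^2$. The largest term of the sum has $i=m-1$, and each ball contains at most $C(\eta/\nu^2)^m$ points of $F(E(\nu))$. Thus
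$$|E(\nu)|\le C\nu^{-2m}\big(\eta^{1-(n-m+1)/r}+\nu\,\eta^{-(n-m)/r}\big)=2C\,\nu^{-(2m-1)-(n-m)/(r-1)}.$$
Together with (4), this proves the first claim.

Suppose now that $n<m$. For $x\in E(\nu)$, each $s_j(x)$ lies in $[\nu^2,2M\nu]$. Partition $E(\nu)$ into at most $C\nu^{-n}\Lambda^m$ groups, so that each group lies in a cube of side $\nu$ and each $s_j$ varies on it by a factor of at most $2$.

Fix a group and a member $\bar x$. Let $x,x'$ be members with
$$x'-x=\tau v(\bar x)+u,\qquad|\tau|\le a,\quad\|u\|\le a\nu^2 .$$
The gradients vary by at most $C\nu$ between these points, so for every $j$
$$|f_j(x')-f_j(x)|\le a\,s_j(\bar x)+Ca\nu^2\le Ca\,s_j(x).$$
The same estimate holds with $s_j(x')$ on the right. For a small enough constant $a$, Lemma 1 forces $x=x'$. Hence the sets
$$x+\{\tau v(\bar x)+u:\ |\tau|\le a/2,\ \|u\|\le a\nu^2/2\},$$
with $x$ in the group, are disjoint. Each has volume at least $c\nu^{2n-1}$, and all lie in a ball of radius $C\nu$. A group therefore has at most $C\nu^{1-n}$ members, and $|E(\nu)|\le C\nu^{1-2n}\Lambda^m$. ∎

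**Proposition 4.** *Suppose that every $f_j$ is $\mu$-strongly convex, where $0\le\mu\le1$ and $\mu=0$ means convex. Then, with $C$ independent of $\mu$,*
$$N(\varepsilon)\le \frac{C\,\varepsilon^{2-2m}}{\max\{\mu,\varepsilon\}}.$$

*Proof.* Let $x,x'\in E(\nu)$, and let $\lambda$ be convex weights representing $-v(x)$. Then

$$\lambda^T(F(x)-F(x'))\le2\nu\|x-x'\|-\tfrac\mu2\|x-x'\|^2\le\frac{C\nu^2}{\max\{\mu,\nu\}}. \tag{5}$$

Enclose $[-M,M]^m$ in $C\nu^{2-2m}$ cylinders of radius $\nu^2$ with axes parallel to $\mathbf 1$. Two points of $F(E(\nu))$ in one cylinder differ by $\tau\mathbf 1+u$, with $\|u\|\le2\nu^2$. Applying (5) in both directions gives $|\tau|\le C\nu^2/\max\{\mu,\nu\}$. By separation, each cylinder contains at most $C/\max\{\mu,\nu\}$ such points. Summing as in (4) completes the proof. ∎

## 4 Lower bounds

Our examples have two blocks of variables, $x=(y,t)$. The block $y$ describes the trade-offs between the objectives. In the block $t$, all objectives decrease together, but slowly.

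**Definition 3.** Fix a constant $A>0$. A function $h$ and a point $t_0$ form an *$\varepsilon$-track of duration $T$* if every sequence $t_{i+1}=t_i-a_i\nabla h(t_i)$ with $0\le a_i\le\alpha_0$ satisfies
$$\|\nabla h(t_i)\|\ge\varepsilon,\qquad 0\le h(t_i)-h(t_{i+1})\le A\varepsilon^2\qquad(0\le i<2T).$$

From now on, constants may also depend on $A$. Set
$$q=\min\{n,m\}-1,\qquad b=\frac1{2q+2},\qquad\rho=1-b,\qquad\kappa=\frac b{\alpha_0}.$$
Fix a nondegenerate simplex $\Sigma\subset\mathbb R^q$ with vertices $e_1,\dots,e_{q+1}$ and barycenter $y_0$. Put $e_j=e_{q+1}$ for $j>q+1$. Given a track $(h,t_0)$ in $\mathbb R^{n-q}$, define

$$f_j(y,t)=\frac\kappa2\|y-e_j\|^2+h(t),\qquad X^0=\{(y_0,t_0)\}. \tag{6}$$

We call $h(x):=h(t)$ the *height* of $x=(y,t)$.

### 4.1 `IFSD` keeps a large list

Assume $q\ge1$. Let $\Pi_I$ be the projection onto $\operatorname{conv}\{e_j:j\in I\}$. For problem (6),
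$$v^I(y,t)=\big(\kappa(\Pi_Iy-y),\,-\nabla h(t)\big).$$
A step of size $\alpha$ along $v^I$ is thus a gradient step in $t$, and it sends $y$ to
$$S_{I,\alpha}(y)=(1-\alpha\kappa)y+\alpha\kappa\,\Pi_Iy .$$
All list points and trial points have $y\in\Sigma$. Refinements leave $y$ unchanged, and $\|v(y,t)\|=\|\nabla h(t)\|$. During the first $T$ iterations, therefore:

- every processed point counts towards $N(\varepsilon)$;
- each point of $X^k$ is deleted at iteration $k$, by its own refinement if not earlier;
- processing $x$ inserts only points with heights in $[h(x)-2A\varepsilon^2,h(x)]$.

The first trial for $I=\{j\}$ sends $y$ to $S_j(y):=\rho y+be_j$. A *word* is a finite sequence of indices in $\{1,\dots,q+1\}$. It acts on $\Sigma$ by applying the corresponding maps $S_j$ in turn. Let $\Sigma_a$ be the set of points whose barycentric coordinates are all at least $a$. The set $\Sigma_b$ has nonempty interior. The next lemma uses the standard backward coding for iterated function systems [6].

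**Lemma 2.** *There is a compact set $U\subset\operatorname{int}\Sigma$, containing $y_0$, with the following property. For all $u\in U$ and $y^*\in\Sigma_b$, some word of length at most $C\Lambda$ keeps the whole orbit of $u$ in $U$ and maps every point of $\Sigma$ to within $\varepsilon^2$ of $y^*$.*

*Proof.* Put $\beta=b\rho^q$, so that $S_{q+1}\circ\dots\circ S_1(\Sigma)\subseteq\Sigma_\beta$. Define
$$U=\bigcup_{i=0}^{q+1}S_i\circ\dots\circ S_1(\Sigma_{\beta b}),$$
where the term $i=0$ is $\Sigma_{\beta b}$. If $u$ belongs to the $i$-th set, the letters $i+1,\dots,q+1$ take it, inside $U$, to a point $u_0\in\Sigma_\beta$.

Every point of $\Sigma_b$ has a barycentric coordinate, say the $j$-th, of size at least $2b$. Its preimage under $S_j$ then lies in $\Sigma_b$. For any $\ell$, we can thus find $y_0^*,\dots,y_\ell^*=y^*$ in $\Sigma_b$ with $y_i^*=S_{j_i}(y^*_{i-1})$.

Append the letters $j_1,\dots,j_\ell$, and let $u_i=S_{j_i}(u_{i-1})$. By induction, the barycentric coordinates of $u_i$ are at least $\beta$ times those of $y_i^*$. Hence $u_i\in\Sigma_{\beta b}\subseteq U$. The word maps $\Sigma$ to within $\rho^\ell\operatorname{diam}\Sigma$ of $y^*$, so a length $\ell\le C\Lambda$ suffices. ∎

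Set $d_0=\operatorname{dist}(U,\partial\Sigma)$ and $C_0=2/(\kappa d_0)$.

**Lemma 3.** *Suppose that $x'=(y',t')$ covers $x=(y,t)$, where $y\in\Sigma$. Then $h(x')\le h(x)$. If also $\operatorname{dist}(y,U)\le d_0/2$, then*
$$\|y'-y\|\le C_0\,(h(x)-h(x')).$$

*Proof.* The inequalities $f_j(x')\le f_j(x)$ say that
$$\kappa(y'-y)^T(y-e)+\tfrac\kappa2\|y'-y\|^2\le h(x)-h(x')$$
for every vertex $e$, and hence for every $e\in\Sigma$. For the first claim take $e=y$. For the second, if $y'\ne y$, take $e=y-\frac{d_0}2(y'-y)/\|y'-y\|$. ∎

A *cell of size $R$* is a set of the form
$$\{(y,t):\ y\in\Sigma,\ \|y-\bar y\|\le R\varepsilon^2,\ |h(t)-\bar h|\le R\varepsilon^2\}.$$
A point *threatens* a cell if its refinement $z$, or some trial point $z+\alpha v^I(z)$ with $\alpha\in\mathcal A$, belongs to the cell. This property does not depend on the rest of the list.

**Lemma 4.** *For $k<T$, at most $C_R\Lambda^2$ points of $X^k$ threaten a given cell of size $R\ge1$. Here $C_R$ is a constant that also depends on $R$.*

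*Proof.* Projections onto convex sets are monotone, and $\alpha\kappa\le1/2$. Therefore
$$\|S_{I,\alpha}(y)-S_{I,\alpha}(y')\|\ge\tfrac12\|y-y'\|.$$
There are at most $C\Lambda$ pairs $(I,\alpha)$ with $\alpha\in\mathcal A$ and $\alpha\ge\varepsilon^2$. All other steps move $y$ by at most $C\varepsilon^2$. Heights change by at most $2A\varepsilon^2$. Thus, in the first $T$ iterations, the list points threatening a cell of size $R$ lie in at most $C\Lambda$ cells of size $CR$.

The claim is trivial for $k=0$. For $k\ge1$, every point of $X^k$ was inserted while processing a point at iteration $k-1$, which we call its parent. Applying the preceding observation twice, we see that the parents of the threatening points lie in at most $C\Lambda^2$ cells of size $CR$. The image of each such cell under $F$ has diameter at most $CR\varepsilon^2$. By Lemma 1, the cell contains at most $CR^m$ points processed at iteration $k-1$. Each of these causes at most $2^m$ insertions. ∎

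A point may lose its turn by being deleted. The next lemma shows that this is very likely only if the point is also likely to be replaced by a much lower one. Set $J=256A$.

**Lemma 5.** *Consider a shuffled run, conditioned on its history before iteration $k<T$. Fix an index $j$ and a point $x=(y,t)\in X^k$ with $\operatorname{dist}(y,U)\le d_0/2$. At least one of the following holds, where $\pi=c\Lambda^{-2}$.*

*(a) With probability at least $\pi$, the point $x$ is processed and its exploration begins with $I=\{j\}$.*

*(b) With probability at least $1/4$, the point $x$ is deleted before its turn by a point of height less than $h(x)-J\varepsilon^2$.*

*Proof.* Generate the order of $X^k$ by assigning independent uniform times in $[0,1]$ to its points. Let $\omega$ be the time of $x$. Consider the auxiliary iteration in which the turn of $x$ is omitted. Let $\tau$ be the time of the turn during which $x$ is deleted, with $\tau=1$ if it survives. The auxiliary iteration is independent of $\omega$ and of the order of subsets assigned to $x$. It agrees with the true iteration before time $\omega$.

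Call the deletion *shallow* if the deleting point has height at least $h(x)-J\varepsilon^2$. By Lemma 3, this point then lies in the cell of size $\max\{1,J,C_0J\}$ centered at $(y,h(x))$. By Lemma 4, at most $Q=\lceil C\Lambda^2\rceil$ points of $X^k$ threaten this cell. Put $s=1/(4Q)$. A union bound on their times gives
$$\mathbb P(\tau<s\text{ and the deletion is shallow})\le Qs=\tfrac14 .$$

If $\mathbb P(\tau\ge s)\ge1/4$, then $\mathbb P(\omega<s\le\tau)\ge s/4$. So (a) holds with probability at least $2^{-m}s/4$.

Otherwise, with probability at least $1/2$, we have $\tau<s$ and the deletion is not shallow. Independently, $\omega>s$ with probability at least $3/4$. This gives (b). ∎

**Proposition 5.** *Suppose that problem (6) belongs to $\mathcal P_2(M)$ and comes from an $\varepsilon$-track of duration $T$. There is a constant $C_1$ such that, if $\varepsilon$ is small and $C_1\Lambda^3\le T\le\varepsilon^{-2}/\Lambda$, a shuffled run satisfies*
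$$\mathbb E\,N(\varepsilon)\ge c\,T\,\varepsilon^{-2q}\,\Lambda^{-3(q+1)}.$$

*Proof.* Every iteration processes at least one point, which settles the case $q=0$. Let $q\ge1$.

*Step 1: anchored points.* Call $x=(y,t)$ *anchored* if
$$\operatorname{dist}(y,U)\le C_0\,(h(t_0)-h(x)).$$
In the first $T$ iterations, all heights are at least $h(t_0)-2AT\varepsilon^2$. Since $T\varepsilon^2\le1/\Lambda$, anchored points have $\operatorname{dist}(y,U)\le d_0/2$ when $\varepsilon$ is small. By Lemma 3, a list point covering an anchored point is anchored and is no higher.

The initial point is anchored. Hence the least height $H_k$ of an anchored point of $X^k$ is defined and nonincreasing for $k\le T$, and $H_0-H_T\le2AT\varepsilon^2$.

Let $\ell=\lceil C\Lambda\rceil$ bound the word lengths in Lemma 2, and put $K=\lceil8\ell/\pi\rceil$. Choose $C_1$ so that $K\le C_1\Lambda^3$. Divide the first $T$ iterations into $\lfloor T/K\rfloor\ge T/(2K)$ rounds of length $K$, discarding the remainder. For a round starting at $k_0$, put $\Delta=H_{k_0}-H_{k_0+K}$. These decreases sum to at most $2AT\varepsilon^2$, so at least half of the rounds satisfy

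$$\mathbb E\,\Delta\le8AK\varepsilon^2. \tag{7}$$

Fix such a round and a target $y^*\in\Sigma_b$.

*Step 2: following a word.* Let $x_{k_0}=(y_{k_0},t_{k_0})\in X^{k_0}$ be an anchored point of height $H_{k_0}$. Take a point $u\in U$ nearest to $y_{k_0}$, and the word given by Lemma 2 for $u$ and $y^*$. We select points $x_k=(y_k,t_k)\in X^k$ through the round. This selection does not affect the algorithm.

Call iteration $k$ *active* if some letters of the word are still unused. Call it a *success* if it is active, $x_k$ is processed, and its exploration begins with $\{j\}$, where $j$ is the next letter.

- In a success, use up that letter and let $\xi_k$ be the first trial point. Its $y$-component is $S_j(y_k)$, and $h(\xi_k)\le h(x_k)$.
- Otherwise, put $\xi_k=x_k$.

A first trial is either inserted or already covered. So in both cases some point of $X^{k+1}$ covers $\xi_k$. Let $x_{k+1}$ be a lowest such point.

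Let $W_k$ be the composition of the maps used before iteration $k$. The maps $S_j$ are contractions and $W_k(u)\in U$. By induction and Lemma 3, all $x_k$ and $\xi_k$ are anchored, $h(x_k)$ is nonincreasing, and

$$\begin{aligned}\|y_k-W_k(u)\|&\le C_0\,(h(t_0)-h(x_k)),\\ \|y_k-W_k(y_{k_0})\|&\le C_0\,(H_{k_0}-h(x_k))\le C_0\Delta .\end{aligned} \tag{8}$$

*Step 3: the word is likely to be completed.* Apply Lemma 5 to $x_k$ and the next letter. Assign type (a) to an active iteration if alternative (a) holds, and type (b) otherwise. The type is determined by the earlier history.

There are at most $\ell$ successes, so the expected number of iterations of type (a) is at most $\ell/\pi\le K/8$.

On the event in (b), some point of $X^{k+1}$ covers the deleting point, and Lemma 3 gives $h(x_{k+1})<h(x_k)-J\varepsilon^2$. This happens at most $\Delta/(J\varepsilon^2)$ times. By (7), the expected number of iterations of type (b) is at most
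$$\frac{4\,\mathbb E\Delta}{J\varepsilon^2}\le\frac K8 .$$

The expected number of active iterations is therefore at most $K/4$. If the word is unfinished at the end of the round, all $K$ iterations were active, so this has probability at most $1/4$. By (7), also $\mathbb P(\Delta>32AK\varepsilon^2)\le1/4$. From (8) and Lemma 2 we conclude that, with probability at least $1/2$, the list $X^{k_0+K}$ contains a point whose $y$-component is within
$$\eta=(1+32AC_0K)\,\varepsilon^2$$
of $y^*$.

*Step 4: counting.* Choose at least $c\eta^{-q}$ targets in $\Sigma_b$ at mutual distances greater than $2\eta$. Applying Step 3 to each gives
$$\mathbb E|X^{k_0+K}|\ge c(K\varepsilon^2)^{-q}.$$
All points of this list were inserted in the last iteration of the round. That iteration therefore processed at least $2^{-m}|X^{k_0+K}|$ points. Summing over the at least $T/(4K)$ rounds that satisfy (7) proves the claim. ∎

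### 4.2 Long tracks in a bounded region

We now build tracks by folding a long curve into a bounded region. To obtain a smooth height function, we need points that are close in space to be fairly close along the curve.

**Lemma 6.** *Let $d\ge2$ and $g\ge1$ be integers. The cube $[0,g2^g]^d$ contains a simple path along the edges of $\mathbb Z^d$, of length at least $2^{dg}-1$, on which the arc between any two points $u,u'$ has length at most $C(1+\|u-u'\|)^d$. The constant $C$ depends only on $d$.*

*Proof.* Take a discrete Hilbert curve [1]. This is a nearest-neighbor path that visits each point of $\{0,\dots,2^g-1\}^d$ once and visits the points of each dyadic subcube consecutively. Apply to every coordinate the increasing map
$$\psi(a)=\sum_{i=0}^{g-1}2^i\lfloor a/2^i\rfloor\le g2^g,$$
and join consecutive vertices by segments. The resulting path is simple and has the required length. If $2^i$ is the largest power of $2$ dividing $a$, then $\psi(a)-\psi(a-1)=2^{i+1}-1$.

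Fix $0\le l\le g$. Call the convex hulls of the images of the dyadic intervals of size $2^l$ *blocks*, and call products of blocks *boxes*. Consecutive blocks are separated by gaps of length at least $2^l$. The part of the path in a box is a single arc. It has at most $2^{d(l-i)}$ segments of length $2^{i+1}-1$, so its length is at most
$$\sum_{i<l}2^{d(l-i)}2^{i+1}\le4\cdot2^{dl}.$$
The rest of the path consists of straight *bridges*, each crossing a gap in one coordinate. No two bridges join the same pair of boxes.

Let $R=\|u-u'\|_\infty$, and take the least $l\ge0$ with $2^l>R$. If $l>g$, the bound $4\cdot2^{dg}$ on the total length suffices. Otherwise, for each coordinate $i$, the interval between $u_i$ and $u_i'$ meets at most one block.

If one of these intervals meets no block, both points lie on bridges joining the same two boxes. They then lie on the same bridge, and the arc has length $R$.

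If every interval meets a block, these blocks determine a box. Each of $u,u'$ lies in this box, or on a bridge attached to it and within distance $R$ of it. The arc then has length at most $4\cdot2^{dl}+2R\le C(1+R)^d$. ∎

We use the Whitney extension theorem in the following form [13, Chapter VI, Theorem 4]. Suppose that $h$ is smooth near a closed set $V\subset\mathbb R^d$. Let $P_{t'}$ be its Taylor polynomial of degree $r-1$ at $t'$. Suppose that

$$|\partial^\beta h(t)|\le B,\qquad|\partial^\beta(h-P_{t'})(t)|\le B\|t-t'\|^{r-|\beta|} \tag{9}$$

for all $t,t'\in V$ and all multi-indices with $|\beta|\le r-1$. Then some $C^{r-1}$ function on $\mathbb R^d$ has the same derivatives of orders $0,\dots,r-1$ on $V$. These derivatives are globally bounded and Lipschitz, with constants at most $C(d,r)B$.

**Lemma 7.** *Let $2\le d\le r$. For every small $\varepsilon$, there is an $\varepsilon$-track in $\mathbb R^d$ whose duration is of order*
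$$\varepsilon^{-1-(d-1)/(r-1)}\Lambda^{-d}.$$
*The sequences in Definition 3 stay in $B_{d+1}$. The constant $A$, and the bounds and Lipschitz constants of the derivatives of $h$ of orders $0,\dots,r-1$, are independent of $\varepsilon$.*

*Proof.* Take the path of Lemma 6, with $g$ to be chosen. Round each corner, within distance $1/4$ of its vertex, using one fixed smooth shape. Call the resulting curve $\Gamma$. The estimates of Lemma 6 persist up to constants.

Up to translations, $\Gamma$ has only finitely many local shapes. Away from its endpoints, it therefore has a tubular neighborhood of radius $3\varrho$, with $\varrho>0$ independent of $g$. On this neighborhood, let $\sigma(u)$ be the arc length parameter of the point of $\Gamma$ nearest to $u$, and put
$$D(u)=\operatorname{dist}(u,\Gamma)^2,\qquad\Psi=D-\sigma .$$
For small fixed $\varrho$, the derivatives of $D$ and $\sigma$ of orders $1,\dots,r$ are bounded independently of $g$, and
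$$\nabla\sigma^T\nabla D=0,\qquad\|\nabla D\|^2=4D,\qquad\|\nabla\sigma\|\ge\tfrac12 .$$

Let $V_0$ be the closed tube of radius $\varrho$ over $\Gamma$ with a unit arc removed from each end. For $u\in V_0$, $u^+=u-\tau\nabla\Psi(u)$ and $0\le\tau\le\tau_0$, where $\tau_0$ is a small constant, Taylor's formula gives

$$\begin{gathered}D(u^+)\le(1-4\tau)D(u)+C\tau^2\le\varrho^2,\\ |\sigma(u^+)-\sigma(u)|\le C\tau,\qquad0\le\Psi(u)-\Psi(u^+)\le C\tau .\end{gathered} \tag{10}$$

Put $a=\tau_0/\alpha_0$ and $w=(2\varepsilon/a)^{1/(r-1)}$. Choose the largest $g$ with $g2^g\le1/w$. Then $\Gamma$ has length at least $c(w\Lambda)^{-d}$. Near $V=wV_0\subset B_{d+1}$, define
$$h(t)=aw^r\Psi(t/w).$$

We verify (9). Since $|\Psi|\le Cw^{-d}$ and $d\le r$, the first inequality holds with $B$ independent of $\varepsilon$. The second is preserved by the rescaling, up to the factor $a$, so it suffices to check it for $\Psi$ at $u,u'\in V_0$. If $\|u-u'\|\le\varrho$, it is Taylor's estimate in the larger tube. If $\|u-u'\|>\varrho$, it follows from the bounds on the derivatives of positive order and from
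$$|\Psi(u)-\Psi(u')|\le C(1+\|u-u'\|)^d\le C\|u-u'\|^r .$$
We may therefore extend $h$ from $V$ to $\mathbb R^d$ with uniform bounds.

On $V$ we have $\nabla h(t)=2\varepsilon\nabla\Psi(t/w)$, so $\|\nabla h\|\ge\varepsilon$. A gradient step of size $\alpha\le\alpha_0$ for $h$ corresponds to one of size
$$\tau=2\alpha\varepsilon/w=\alpha aw^{r-2}\le\tau_0$$
for $\Psi$. By (10), it decreases $h$ by an amount between $0$ and $Caw^r\tau\le C\varepsilon^2$.

Let $t_0/w$ be the midpoint of $\Gamma$. By (10), any sequence of such steps stays in $V$ for at least $c(w\Lambda)^{-d}w/\varepsilon$ steps. This gives the stated duration. ∎

### 4.3 Sharpness of the upper bounds

**Proposition 6.** *Fix $n\ge1$, $m\ge2$, $r\ge2$ and any parameters $\alpha_0,\delta,\gamma$. There are $M$ and $c>0$ such that the following statements hold for all small $\varepsilon$.*

*(i) For some problem in $\mathcal P_r(M)$ with a single starting point, a shuffled run satisfies*
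$$\mathbb E\,N(\varepsilon)\ge c\,\varepsilon^{-p(n,m,r)}\Lambda^{-4n}.$$
*If $n\le m$, the objectives can be chosen convex.*

*(ii) Let $n\ge m$ and $0\le\mu\le\Lambda^{-4}$. For some problem in $\mathcal P_r(M)$ with $\mu$-strongly convex objectives and a single starting point, a shuffled run satisfies*
$$\mathbb E\,N(\varepsilon)\ge\frac{c\,\varepsilon^{2-2m}}{\max\{\mu,\varepsilon\}}\,\Lambda^{-3m}.$$

*Proof.* Fix a smooth, convex, coercive function $\chi\ge0$ on $\mathbb R^{n-q}$ that vanishes on $B_{n+1}$.

For $0\le\mu\le\Lambda^{-4}$, put $\mu'=\max\{\mu,\varepsilon\}$ and take

$$h(t)=\tfrac{\mu'}2\|t\|^2+\chi(t),\qquad\|t_0\|=\frac{2\varepsilon}{\mu'}\le2,\qquad T=\Big\lfloor\frac1{4\alpha_0\mu'}\Big\rfloor. \tag{11}$$

Each gradient step multiplies $t$ by a factor in $[1-\alpha_0\mu',1]$, and $(1-\alpha_0\mu')^{2T}\ge1/2$. So (11) is an $\varepsilon$-track with $A=4\alpha_0$. For small $\varepsilon$, the objectives (6) are $\mu'$-strongly convex and $T$ is in the range required by Proposition 5. The term $\chi$ bounds $\mathcal L(x_0)$ uniformly, so the problem belongs to a fixed class $\mathcal P_r(M)$.

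Proposition 5 with $q=m-1$ now gives (ii). With $q=n-1$ and $\mu=0$, it gives (i) for $n\le m$.

Finally, let $n>m$ and $d=\min\{r,n-m+1\}\ge2$. Regard the function of Lemma 7 as a function on $\mathbb R^{n-m+1}$ that depends on the first $d$ coordinates. Add $\chi$, and set the remaining coordinates of $t_0$ to zero. This preserves the track and again places (6) in a fixed class $\mathcal P_r(M)$. Since $2\le d\le r$, the duration is in the required range. Proposition 5 yields
$$\mathbb E\,N(\varepsilon)\ge c\,\varepsilon^{-2(m-1)-1-(d-1)/(r-1)}\Lambda^{-3m-d}.$$
The exponent of $1/\varepsilon$ equals $p(n,m,r)$, and $3m+d\le4n$. ∎

Propositions 3, 4 and 6 together prove the results announced in Section 1.

**Remark 1.** Example (11) with $m=2\le n$ separates `IFSD` from the original `FSD`, as stated in [10, Algorithm 1]. There `FSD` accepts every step at $\alpha_0$, because $\alpha_0\max\{\kappa,\mu'\}\le1$. All points of its $k$-th list have $t=(1-\alpha_0\mu')^kt_0$. Only the two extreme points start searches for a single objective, so this list has at most $2k+1$ points. For $\mu=\Lambda^{-4}$, its lists are $\varepsilon$-stationary for good after $O(\Lambda^8)$ line searches. On the same problem, shuffled `IFSD` performs on average at least $c\,\varepsilon^{-2}\Lambda^{-2}$ refinements at points with $\|v\|\ge\varepsilon$.

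## 5 Conclusions

We determined, up to logarithmic factors, the worst-case number of refinements performed by `IFSD` on smooth problems and on convex problems. For $n\ge m$, the answer is a product of two factors. Exploration maintains about $\varepsilon^{2-2m}$ points. These points can remain nonstationary for between $\varepsilon^{-1}$ and $\varepsilon^{-2}$ iterations, according to smoothness and dimension, or for about $1/\mu$ iterations under strong convexity.

Three questions remain open. Our strongly convex lower bound requires $\mu\le\log^{-4}(1/\varepsilon)$, so it does not cover a fixed condition number. Our lower bounds count refinements in shuffled runs, and they do not show that the improved bounds on outer iterations are sharp. Finally, the experiments in [10] restrict exploration through the crowding distance [5]. The upper bounds hold under any such restriction, and it would be useful to know which restrictions lower the exponent while still spanning the front.
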